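# ON STOCHASTIC LINEAR PROGRAMMING OVER A SIMPLEX: THE EXACT EXPONENT OF THE PARAMETRIC METHOD AT EVERY CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geoffrion solves the fractile and aspiration versions of a linear program with multinormal objective by following a piecewise linear path of mean-variance efficient solutions. The worst-case size of this path is determined here for the portfolio case, in which $n$ non-negative variables sum to one. If the covariance matrix is positive definite with condition number at most $K>1$, the largest possible number of pieces is $2^{\rho^2n}$, where $\rho=(K-1)/(K+1)$, up to a factor $O(n^3\log n)$ independent of $K$. The worst case is thus polynomial if and only if $K=1+O(\sqrt{\log n/n})$. For every fixed rational $K>1$, it is NP-complete to decide whether a given asset is held anywhere on the path.

## 1. INTRODUCTION

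We study the stochastic linear program

$$\text{Maximize } \tilde p^Tx \quad\text{subject to}\quad a^Tx=1,\ x\ge0, \tag{1}$$

where $a$ is a positive $n$-vector of asset prices and $\tilde p$ is $N(\mu,\Sigma)$, with $\Sigma$ positive definite. Write $X$ for the feasible set, $\sigma(x)=\sqrt{x^T\Sigma x}$, and $\Phi$ for the standard normal distribution function. The fractile and aspiration versions of (1) are

$$\underset{x\in X}{\text{Maximize }}\ \mu^Tx+\Phi^{-1}(\alpha)\,\sigma(x), \tag{2}$$

$$\underset{x\in X}{\text{Maximize }}\ \Pr(\tilde p^Tx\ge\kappa), \tag{3}$$

where $0<\alpha<\frac12$ and $\kappa<\max_X\mu^Tx$. Geoffrion [4] treats both by increasing $\beta$ from zero in

$$\underset{x\in X}{\text{Maximize }}\ \mu^Tx-\beta x^T\Sigma x. \tag{4}$$

He proves [4, Th. 2] that the solution $x=x^*(\beta)$ of (4) solves (2) and (3) with

$$\alpha=\Phi(-2\beta\sigma(x)),\qquad \kappa=\mu^Tx-2\beta\sigma(x)^2. \tag{5}$$

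He also shows that the solutions met on the way give the complete tradeoff curve between expected payoff and the chosen criterion. The path $x^*(\beta)$ itself goes back to Markowitz [9].

The *support* of a portfolio is the set of assets held in positive amounts. The points of the path with a given support lie on a line segment, and a segment in $X$ carries at most three supports. We therefore measure the path by the number of distinct supports of $x^*(\beta)$, $\beta>0$.

Our aim is to determine how large this number can be when $\Sigma$ is well conditioned. Let $N(n,K)$ be its maximum when all prices are equal and the ratio of the extreme eigenvalues of $\Sigma$ is at most $K>1$. We prove that

$$2^k\le N(n,K)\le 2400\,n^3\ln(6n)\,2^k,\qquad k=\lceil\rho^2n\rceil-1,\quad \rho=\frac{K-1}{K+1}. \tag{6}$$

Thus the worst case is about $2^{n/9}$ for $K=2$ and $2^{n/4}$ for $K=3$. Section 2 gives the example and Section 3 the upper bound, both for arbitrary prices. Section 4 shows that even a yes-or-no question about the path is hard.

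The restriction to a simplex is what gives $K$ a meaning. Under general linear constraints, a change of variables turns any positive definite $\Sigma$ into the identity.

### Exponential Examples

Exponentially long paths are known for parametric linear programs (Murty [10]), for complementary pivoting with a symmetric positive definite matrix (Fathi [2]), for support vector machines (Gärtner, Jaggi and Maria [3]), and for the Lasso (Mairal and Yu [8]). None of these results imposes a bound on the condition number.

Our example borrows from [8] the device of placing successive variables on much smaller scales. It also uses the familiar expression of the iterated tent map by positive parts (see Telgarsky [13]). Disser and Skutella [1] proved it NP-hard to decide whether a variable ever enters the basis in the simplex method, and Theorem 3 is in the same spirit.

### Polynomial Cases

Pang and Chandrasekaran [11] give a condition on the matrix and the parametric direction under which no variable ever leaves the support. Li and Singer [7] obtain a polynomial bound for the Lasso path under random perturbation of the data. We know of no earlier worst-case bound, depending only on $n$ and $K$, that is exponentially below $2^n$ for every fixed $K$.

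### Conventions

Norms are Euclidean for vectors and spectral for matrices. The vector $z^+$ is the positive part of $z$, and $z_S$ is $z$ with the coordinates outside $S$ set to zero.

Rescaling $a$ or $\Sigma$ does not change the supports on the path. We may therefore assume

$$\|a\|=1,\qquad \Sigma=I+G,\qquad \|G\|\le\rho.$$

Conversely, any such symmetric $\Sigma$ has condition number at most $(1+\rho)/(1-\rho)=K$. Put

$$W(S)=\sum_{i\in S}a_i^2,\qquad k=\max\{|S|:W(S)<\rho^2\}. \tag{7}$$

For equal prices this is the $k$ of (6).

We use the standard "normal map" form of the Kuhn-Tucker conditions [12]. If $G$ is symmetric and $\|G\|<1$, then for every $q$ the equation

$$z+Gz^+=q \tag{8}$$

has exactly one solution, by the contraction principle. The vector $y=z^+$ maximizes $q^Ty-\frac12y^T(I+G)y$ over $y\ge0$, with multiplier $z^+-z$.

## 2. THE EXAMPLE

The idea is to spend almost all of the permitted condition number on cancelling the effect of the budget constraint on a set $A$ of assets. Once this is done, arbitrarily small covariances control their behavior.

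Call the functions $u_1,\dots,u_h$ of $s\ge0$ a *cascade* if

$$u_j(s)=c_j+d_js+\sum_{i<j}L_{ji}\,u_i(s)^+,\qquad c_j\le0.$$

**Lemma 1:** Let $A=\{1,\dots,h\}$ satisfy $W(A)<\rho^2$. Given a cascade and $\delta>0$, there are $\mu$ and a symmetric $\Sigma$ with $\|\Sigma-I\|\le\rho$ such that, for every $s>0$, the portfolio $x^*(s/2)$

(i) holds every asset outside $A$;

(ii) holds $j\in A$ if $u_j(s)>\delta s$, and does not hold it if $u_j(s)<-\delta s$.

**Proof:** Let $R\ge1$ bound all $|d_j|$ and $|L_{ji}|$, and put $Q=h(1+R)^h$. Choose $\varepsilon>0$ with

$$Q\varepsilon\le\min\Big\{\delta,\ \tfrac13\big(\rho-\sqrt{W(A)}\big)\Big\}.$$

Define vectors $\mu,g$ and a symmetric matrix $D$ by

$$\mu_j=\varepsilon^jc_j,\quad g_j=\varepsilon^jd_j\quad(j\le h),\qquad D_{ji}=D_{ij}=-\varepsilon^{j-i}L_{ji}\quad(i<j\le h),$$

all other entries being zero. Then $\|g\|$ and $\|D\|$ are at most $Q\varepsilon<\frac13$. Let $B$ be the complement of $A$, let $b=a_B/\|a_B\|$, and put

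$$\Sigma=I+(aa^T-bb^T)+(D-ga^T-ag^T).$$

The first matrix in parentheses has norm $\sqrt{1-(a^Tb)^2}=\sqrt{W(A)}$, and the second has norm at most $3Q\varepsilon$. Hence $\|\Sigma-I\|\le\rho$.

For $x\in X$, $\beta=s/2$ and $y=sx_A$, the objective of (4) equals

$$\frac1s\Big[(\mu+sg)^Ty-\tfrac12y^T(I+D)y\Big]-\beta\Big[\|x_B\|^2-(b^Tx_B)^2\Big]-\beta.$$

By (8), the first bracket is maximized over $y\ge0$ at $y=\zeta^+$, where $\zeta+D\zeta^+=\mu+sg$. Complementary slackness and $\mu\le0$ give

$$\tfrac23\|y\|^2\le y^T(I+D)y=(\mu+sg)^Ty\le\tfrac s3\|y\|.$$

Thus $x_A=y/s$ uses at most half the budget. Spend the rest on a positive multiple of $b$. The second bracket then takes its minimum value, zero, so the resulting portfolio is $x^*(s/2)$. Its support is $B\cup\{j\in A:\zeta_j>0\}$, which proves (i).

Now put $\tilde u_j=\varepsilon^{-j}\zeta_j$ for $j\in A$. The equation for $\zeta$ becomes

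$$\tilde u_j=c_j+d_js+\sum_{i<j}L_{ji}\tilde u_i^++\sum_{j<i\le h}\varepsilon^{2(i-j)}L_{ij}\tilde u_i^+.$$

With $\omega=\max_i\tilde u_i^+$, the last sum is at most $hR\varepsilon^2\omega$ in absolute value. Induction on $j$ yields

$$|\tilde u_j-u_j|\le hR(1+R)^{j-1}\varepsilon^2\omega\le Q\varepsilon^2\omega.$$

Since $c_j\le0$, induction also yields $u_j^+\le R(1+R)^{j-1}s\le Qs$. Therefore $\omega\le Qs+Q\varepsilon^2\omega$, and so $\omega\le2Qs$. It follows that $|\tilde u_j-u_j|\le2Q^2\varepsilon^2s\le\delta s$, which proves (ii). ∎

The cascade that we need is

$$u_j(s)=-\tfrac12+2^{j-1}s-\sum_{i<j}2^{j-i+1}u_i(s)^+,\qquad j=1,\dots,\nu. \tag{9}$$

Here $u_j+\frac12$ is the $(j-1)$-st iterate of the tent map $s\mapsto\min(2s,2-2s)$. Let $\Gamma_\nu$ consist of the $2^\nu$ odd multiples of $2^{-\nu-1}$ in $(0,1)$. The sign of $u_1$ divides $\Gamma_\nu$ into two halves, and the tent map carries each half bijectively onto $\Gamma_{\nu-1}$. By induction:

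$$\text{On }\Gamma_\nu,\ (u_1,\dots,u_\nu)\text{ takes all }2^\nu\text{ sign patterns, and every }|u_j|\ge2^{-\nu-1}. \tag{10}$$

**Theorem 1:** For any prices and any $K>1$, there are $\mu$ and $\Sigma$, of condition number at most $K$, whose path has at least $2^k$ supports, with $k$ given by (7). For any prescribed $\alpha\in(0,\frac12)$ and $\kappa$, the data can be chosen so that (2) and (3) have the same solution, and all these supports occur by the time the path reaches it.

**Proof:** Suppose $k\ge1$, and number the assets so that $W(\{1,\dots,k\})<\rho^2$. Apply Lemma 1 to (9) with $\nu=k$ and $\delta=2^{-k-2}$. By (10), the portfolios $x^*(s/2)$, $s\in\Gamma_k$, have distinct supports. If $k=0$, take $\mu=0$ and $\Sigma=I$.

For the second assertion, replace $\mu$ by $\lambda\mu+\mu_0a$ with $\lambda>0$. This only reparameterizes the path, and the $2^k$ supports now occur at $\beta<\lambda/2$. Choose $\lambda$ so that $\lambda\max_X\sigma<-\Phi^{-1}(\alpha)$. The continuous unbounded function $2\beta\sigma(x^*(\beta))$ then takes the value $-\Phi^{-1}(\alpha)$ at some $\bar\beta>\lambda/2$. By (5), $x^*(\bar\beta)$ solves (2), and $\mu_0$ can be chosen to make the optimal value equal to $\kappa$.

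Problems (2) and (3) then have the same solutions. The solution is unique because $\sigma$ is strictly convex on $X$. If the path reaches it before $\bar\beta$, it stays there until $\bar\beta$, since the values of $\beta$ for which a given point solves (4) form an interval. ∎

## 3. BOUNDING THE NUMBER OF SUPPORTS

We now show that this example is the worst possible, up to a polynomial factor. The useful parameter for this purpose is the aspiration level.

For $\beta>0$, a point $x\in X$ solves (4) if and only if there are $\kappa$ and $w\ge0$ with

$$2\beta\Sigma x-w=\mu-\kappa a,\qquad w^Tx=0.$$

Multiplication by $x^T$ shows that the multiplier $\kappa$ is the aspiration level in (5). Put $t=-\kappa$ and $T(z)=z+Gz^+$, and define $z(t)$ for all real $t$ by

$$T(z(t))=(1-\rho^2)(\mu+ta). \tag{11}$$

The conditions above give $z(-\kappa)=(1-\rho^2)(2\beta x-w)$. Hence every support on the path has the form $\{i:z_i(t)>0\}$. The map $T$ is linear on each closed orthant, and

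$$(1-\rho)\|z-z'\|\le\|T(z)-T(z')\|\le(1+\rho)\|z-z'\|. \tag{12}$$

The first lemma is a piecewise linear form of the Kantorovich bound on the angle between $v$ and $\Sigma v$.

**Lemma 2:** For every $\mu$, each difference quotient $v=(z(t)-z(t'))/(t-t')$ satisfies $\|v-a\|\le\rho$. In particular $\|v\|\le2$.

**Proof:** Taking positive parts does not increase distances, so (11) gives $\|v-(1-\rho^2)a\|\le\rho\|v\|$. Squaring and dividing by $1-\rho^2$, we get $\|v\|^2-2a^Tv+1\le\rho^2$. ∎

With equal prices, then, at most $\rho^2n$ coordinates can fail to increase at any one time. This does not yet give (6), because the set of such coordinates might change exponentially often. The next three lemmas deal with this difficulty.

Fix $0<\gamma\le1$, and put

$$\eta=\gamma/24,\qquad\theta=\eta/(Kn),\qquad\text{so that}\quad(\rho+4\eta)^2\le\rho^2+\gamma/2.$$

For a compact interval $J$, possibly a point, let $|J|$ be its length and let $Z(J)$ be the set of $i$ for which $z_i$ vanishes somewhere in $J$. Call $J$ *heavy* if $W(Z(J))\ge\rho^2+\gamma$.

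**Lemma 3:** Let $J_1,\dots,J_r$ be disjoint heavy intervals, listed from left to right, with

$$\max(|J_j|,|J_{j+1}|)\le\eta\,\mathrm{dist}(J_j,J_{j+1})\qquad(j<r).$$

Then $r\le2/\gamma$.

**Proof:** Choose $t_j\in J_j$ and put $e_j=z(t_j)_{Z(J_j)}$. The $i$-th coordinate of $e_j$ is at most $\int_{J_j}|\dot z_i|$ in absolute value. By Minkowski's inequality and Lemma 2,

$$\|e_j\|\le\int_{J_j}\|\dot z\|\le2|J_j|.$$

The point $p_j=z(t_j)-e_j$ vanishes on $Z(J_j)$. By Lemma 2 and the hypothesis, the quotients $v_j=(p_{j+1}-p_j)/(t_{j+1}-t_j)$ satisfy $\|v_j-a\|\le\rho+4\eta$. If $U_j$ is the set of coordinates in which $v_j$ is non-positive, it follows that

$$W(U_j)\le\|v_j-a\|^2\le\rho^2+\gamma/2.$$

Suppose that $i$ lies in both $Z(J_j)$ and $Z(J_l)$, with $j<l$. Then $p_j$ and $p_l$ have the same $i$-th coordinate, so $i$ belongs to one of $U_j,\dots,U_{l-1}$. Hence an index that lies in $m$ of the sets $Z(J_j)$ lies in at least $m-1$ of the sets $U_j$. Summing over $i$ with weights $a_i^2$ gives

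$$r(\rho^2+\gamma)\le\sum_jW(Z(J_j))\le1+\sum_jW(U_j)\le1+r(\rho^2+\gamma/2).\qquad∎$$

Lemma 3 says little about intervals that shrink geometrically toward a point. For these we use the linearity of $T$ on orthants.

**Lemma 4:** Let $t_0$ be real and $0<s_1\le s_2$. If $[t_0+s_1,t_0+s_2]$ or $[t_0-s_2,t_0-s_1]$ is heavy, then some $i$ satisfies

$$\theta s_1<|z_i(t_0)|\le2s_2.$$

**Proof:** We treat $J=[t_0+s_1,t_0+s_2]$; the other case follows on replacing $s$ by $-s$ below. Suppose that no such $i$ exists. Then every coordinate is either *small*, with $|z_i(t_0)|\le\theta s_1$, or *large*, with $|z_i(t_0)|>2s_2$.

Let $\xi$ be $z(t_0)$ with its small coordinates replaced by zero, and define $\tilde z(s)$ by

$$T(\tilde z(s))=T(\xi)+(1-\rho^2)sa.$$

This is (11) with another mean vector, so Lemma 2 applies to $\tilde z$. In particular, the large coordinates have the same signs in $\tilde z(s_2)$ as in $\tilde z(0)=\xi$. The remaining coordinates of $\xi$ are zero, so these two points lie in a common closed orthant. Since $T$ is linear there,

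$$\tilde z(s)=\xi+sv\quad(0\le s\le s_2),\qquad\text{with }\|v-a\|\le\rho.$$

Moreover $T(z(t_0+s))-T(\tilde z(s))=T(z(t_0))-T(\xi)$, so (12) gives

$$\|z(t_0+s)-\tilde z(s)\|\le K\|z(t_0)-\xi\|\le K\sqrt n\,\theta s_1=\eta s_1/\sqrt n.$$

Now let $i\in Z(J)$, say $z_i(t_0+s)=0$ with $s_1\le s\le s_2$. By Lemma 2, $i$ is not large. Thus $\tilde z_i(s)=sv_i$, and the last display gives $|v_i|\le\eta/\sqrt n$. Consequently

$$\|a_{Z(J)}\|\le\|a-v\|+\|v_{Z(J)}\|\le\rho+\eta,$$

and $J$ is not heavy. ∎

**Lemma 5:** A family of pairwise disjoint heavy intervals has at most $H-1$ members, where

$$H=200\,n\gamma^{-2}\Lambda,\qquad\Lambda=\ln(2/\theta)=\ln(48Kn/\gamma).$$

**Proof:** It suffices to treat a finite family. Examine its members in order of non-decreasing length, and select $J$ if $|J|\le\eta\,\mathrm{dist}(J,J')$ for every $J'$ already selected. By Lemma 3, at most $2/\gamma$ are selected.

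Each remaining $J$ has $|J|>\eta\,\mathrm{dist}(J,J')$ for some selected $J'$. Let $t_0$ be the endpoint of $J'$ nearest to $J$, and let $s_1<s_2$ be the distances from $t_0$ to the endpoints of $J$. Then $s_1>0$ and $s_2>(1+\eta)s_1$. Label $J$ by three items: the interval $J'$, the side of $J'$ on which it lies, and an index $i$ supplied by Lemma 4.

Suppose that $m\ge2$ intervals have the same label. They share $t_0$ and $c=|z_i(t_0)|$, and each has $s_1<c/\theta$ and $s_2\ge c/2$. List them by distance from $t_0$. Since they are disjoint, the second has $s_1>c/2$, and $s_1$ grows by a factor exceeding $1+\eta$ from each to the next. Hence $(1+\eta)^{m-2}<2/\theta$. As $\ln(1+\eta)\ge\eta/2$, this gives $m\le2+48\Lambda/\gamma$.

Since $\Lambda>3$, the size of the family is at most

$$\frac2\gamma\Big[1+2n\Big(2+\frac{48\Lambda}\gamma\Big)\Big]\le196\,n\gamma^{-2}\Lambda\le H-1.\qquad∎$$

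**Theorem 2:** Let $\Sigma$ have condition number at most $K>1$, and let $k$ be given by (7). For every $\mu$, the number of supports on the path is at most

(i) $2400\,n^3\ln(6n)\,2^k$ for equal prices;

(ii) $800\,n^3\rho^{-4}\ln(48Kn^2/\rho^2)\,2^k$ for arbitrary prices.

**Proof:** Take $\gamma=1/n$ in (i) and $\gamma=\rho^2/n$ in (ii). We first check that every set $S$ of $k+2$ assets has $W(S)\ge\rho^2+\gamma$. Remove its member of largest price. By (7), the remaining $k+1$ members have weight at least $\rho^2$. The removed member has weight $1/n$ in case (i), and at least $\rho^2/(k+1)\ge\rho^2/n$ in case (ii).

Thus $|Z(J)|\le k+1$ whenever $J$ is not heavy. Coordinates outside $Z(J)$ have constant sign on $J$, so such an interval carries at most $2^{k+1}$ supports.

Choose one value of $t$ for each support on the path, and divide these values into consecutive blocks of $2^{k+1}+1$. The complete blocks span disjoint heavy intervals. By Lemma 5, the number of supports is less than

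$$(2^{k+1}+1)H\le4H\cdot2^k.$$

This proves (ii). It also proves (i) when $K<4n$, for then $48Kn^2<(6n)^3$. If $K\ge4n$, then $1-\rho^2=4K/(K+1)^2<1/n$. In that case $k=n-1$, and (i) follows from the trivial bound $2^n$. ∎

## 4. INTERPRETING THE BOUNDS

Theorems 1 and 2 prove (6). If $K$ varies with $n$, it follows that $N(n,K)$ is polynomially bounded exactly when $\rho^2n=O(\log n)$, that is, when

$$K=1+O\big(\sqrt{\log n/n}\,\big).$$

These bounds concern the exact path. They do not make a single instance of (2) or (3) hard, since each can be posed as a convex program. One might therefore hope to learn what the path contains without tracing it. The last theorem limits that hope, even for the question of which assets are ever used.

**Theorem 3:** Fix a rational $K>1$ and let prices be equal. Given rational $\mu$ and $\Sigma$, of condition number at most $K$, and an asset $j$, consider the problem of deciding whether $x^*_j(\beta)>0$ for some $\beta>0$.

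(i) It can be decided in time $2^{\rho^2n}$ times a polynomial in the input length.

(ii) It is NP-complete.

(iii) Under the Exponential Time Hypothesis, there is a constant $c>0$, independent of $K$, such that it cannot be decided in time $2^{c\rho^2n}$ times a polynomial in the input length.

**Proof:** Let $\mathbf 1$ be the vector of ones. By the Kuhn-Tucker conditions, a non-empty set $S$ is a support exactly when, for some $t$, the vector $y$ defined by

$$y=y_S,\qquad(\Sigma y-\mu-t\mathbf 1)_S=0$$

is positive on $S$ and satisfies $\Sigma y\ge\mu+t\mathbf 1$. These are linear inequalities in $t$, so the problem is in NP.

The inequalities define an interval whose finite endpoints are rationals of polynomial length. Distinct endpoints, over all $S$, are therefore at least $2^{-\mathrm{poly}}$ apart. Begin at $t=-\max_i\mu_i$. At each endpoint, advance $t$ by less than this separation and maximize $(\mu+t\mathbf 1)^Ty-\frac12y^T\Sigma y$ over $y\ge0$, which takes polynomial time [6]. This finds the next support and its interval. A support that occurs at only one value of $t$ is contained in the next one, by continuity, so no asset is missed. Part (i) now follows from Theorem 2.

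For hardness, take a 3-CNF formula with $\nu$ variables and $m$ clauses. Begin with the cascade (9) and put $\tau=2^{-\nu-1}$. To the $j$-th variable attach the function $u_j^+$, and to its negation attach $u_j^+-u_j$. Write $f_\ell\ge0$ for the function attached to the literal $\ell$. Extend the cascade by one function for each clause $C$ and one final function, numbered $h=\nu+m+1$:

$$u_C=\tau s-\sum_{\ell\in C}f_\ell,\qquad u_h=\tfrac12\tau s-\sum_Cu_C^+.$$

After substitution of (9) all constant terms are non-positive, so this is again a cascade.

For each $s>0$, read the $j$-th variable as true when $u_j(s)>0$. False literals then have $f_\ell(s)=0$. If the formula is unsatisfiable, some clause has $u_C(s)=\tau s$, so that $u_h(s)\le-\tau s/2$ for every $s>0$. If it is satisfiable, (10) supplies $s\in\Gamma_\nu$ at which every clause contains a literal with $f_\ell(s)\ge\tau$. There $u_h(s)=\tau s/2$.

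Let $n$ be the least perfect square with $n\ge4h/\rho^2$. Then $a=\mathbf 1/\sqrt n$ is rational, $\sqrt{W(\{1,\dots,h\})}\le\rho/2$, and $\rho^2n\le16h$. Apply Lemma 1 with $\delta=\tau/4$ and $\varepsilon=\min(\delta,\rho/6)/Q$. We may take $R=2^{O(\nu)}$, so the data are rational and computable in polynomial time. Asset $h$ is held somewhere on the path if and only if the formula is satisfiable. This proves (ii).

By the sparsification lemma [5], the Exponential Time Hypothesis gives $c_0>0$ such that 3-SAT cannot be decided in time $2^{c_0(\nu+m)}$ times a polynomial. Since $\rho^2n\le16(\nu+m+1)$, part (iii) holds with $c=c_0/16$. ∎

We have not determined the best polynomial factor in (6), nor the best constant in Theorem 3(iii).

## REFERENCES

1. Disser, Y. and M. Skutella, "The Simplex Algorithm Is NP-Mighty," *ACM Transactions on Algorithms*, 15, No. 1 (2019), Article 5.

2. Fathi, Y., "Computational Complexity of LCPs Associated with Positive Definite Symmetric Matrices," *Mathematical Programming*, 17 (1979), 335-344.

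3. Gärtner, B., M. Jaggi and C. Maria, "An Exponential Lower Bound on the Complexity of Regularization Paths," *Journal of Computational Geometry*, 3, No. 1 (2012), 168-195.

4. Geoffrion, A.M., "On Stochastic Linear Programming," Working Paper No. 103, Western Management Science Institute, University of California, Los Angeles, June, 1966.

5. Impagliazzo, R., R. Paturi and F. Zane, "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences*, 63, No. 4 (2001), 512-530.

6. Kozlov, M.K., S.P. Tarasov and L.G. Khachiyan, "The Polynomial Solvability of Convex Quadratic Programming," *USSR Computational Mathematics and Mathematical Physics*, 20, No. 5 (1980), 223-228.

7. Li, Y. and Y. Singer, "The Well-Tempered Lasso," *Proceedings of the 35th International Conference on Machine Learning*, 2018.

8. Mairal, J. and B. Yu, "Complexity Analysis of the Lasso Regularization Path," *Proceedings of the 29th International Conference on Machine Learning*, 2012.

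9. Markowitz, H., "The Optimization of a Quadratic Function Subject to Linear Constraints," *Naval Research Logistics Quarterly*, 3 (1956), 111-133.

10. Murty, K.G., "Computational Complexity of Parametric Linear Programming," *Mathematical Programming*, 19 (1980), 213-219.

11. Pang, J.-S. and R. Chandrasekaran, "Linear Complementarity Problems Solvable by a Polynomially Bounded Pivoting Algorithm," *Mathematical Programming Study*, 25 (1985), 13-27.

12. Robinson, S.M., "Normal Maps Induced by Linear Transformations," *Mathematics of Operations Research*, 17, No. 3 (1992), 691-714.

13. Telgarsky, M., "Representation Benefits of Deep Feedforward Networks," arXiv:1509.08101, 2015.
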